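# Deniable Group Testing on Arbitrary Set Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Deniable group testing outputs a short list containing all defective individuals, while the test results never prove that any one of them is defective. It has been analysed only when every small set may be the defective one. We ask which families of possible defective sets admit deniable testing with short lists.

The answer depends on one parameter, the *balance* η: the smallest fraction of admissible sets that miss a given individual. For every family of sets of size at most D on which δ-deniability is feasible, we construct an algorithm with binary feedback and accuracy (δ/η)·O(τ)^D, where τ = min{D, ln(eD)/η}. Conversely, for fixed D, bounded accuracy requires η to be bounded away from zero. The dependence on D is sharp: for fixed δ and η ≤ 1/4, the worst families have optimal accuracy τ^{(1+o(1))D}/η.

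We also exhibit families of constant balance on which constant accuracy requires nearly exhaustive search, and others on which any feedback cap ℓ ≥ 2 makes it impossible to learn anything deniably.

## 1 Introduction

In group testing (GT), introduced by Dorfman (1943), an unknown set S of defective elements is found by testing pools for intersection with S. Often much is known in advance about the possible sets S. Infections, for example, follow households, classrooms and workplaces. Such knowledge is modelled by a family 𝒮 of *admissible* sets, and in classical GT it can only help.

With a privacy requirement, this changes. Anonymous (2026) recently introduced *deniable* GT, in which every listed individual can point to δ admissible sets that explain the results and do not contain that individual. When all sets of size at most D are admissible, it suffices to test fixed groups of δ+1 people, since a defective can be exchanged for another member of the group. In a general family, the exchanged set need not be admissible. The knowledge that helps the tester also helps the observer.

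This leads to our question: **which admissible families can be tested deniably with lists whose size does not grow with the population?**

There is an evident obstacle. If one individual belongs to almost all admissible sets, there are too few alternative explanations to go around. We prove that, for binary tests and sets of bounded size, this is the only obstacle, and we determine the worst-case accuracy.

### 1.1 Our contribution

**Model.** We use the framework of Anonymous (2026) with an arbitrary family 𝒮 of m sets of size at most D (Section 3). Its *balance* η is the largest number such that every element is missed by at least ηm sets. Put

$$\tau=\min\{D,\ \ln(eD)/\eta\}.$$

**HOSTING algorithm.** Under binary feedback, whenever δ-deniability is feasible, the optimal accuracy Δ_δ(𝒮) satisfies

$$\frac1e\Big(\frac{\delta}{\eta}\Big)^{1/D}\ \le\ \Delta_\delta(\mathcal S)\ \le\ \frac{\delta}{\eta}\,(C\tau)^D$$

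for an absolute constant C (Theorems 4 and 5). Thus, for fixed D and δ, a collection of feasible families has bounded accuracy *if and only if* its balance is bounded away from zero. The algorithm is deterministic and can be constructed in time polynomial in the size of the explicitly given family.

**Lower bounds.** We prove three further results (Section 6).

- *The base τ is optimal.* For η ≤ 1/4, some families require accuracy τ^{(1−o(1))D}/η (Theorem 6). At constant balance the worst-case accuracy is therefore (log D)^{(1+o(1))D}. On the same families, a trusted party who sees S achieves 1-deniability with accuracy O(log D/η), so the loss is due to pooled testing.
- *Nearly exhaustive search can be necessary.* HOSTING uses at most m tests. For each fixed D ≥ 3, some families of balance at least 1/3 need Ω(m^{1−3/√D}) tests for any constant accuracy (Theorem 7). Without privacy, O(log m) tests identify S exactly.
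- *Binary feedback is essential.* For every cap ℓ ≥ 2, there are arbitrarily large families with D ≤ 9 and η ≥ 1/20 on which a deniable algorithm learns nothing (Theorem 8).

## 2 Related Work

The closest work is Anonymous (2026), from which we take the definitions. For the family of all sets of size at most D, it achieves accuracy δ+1 under binary feedback and D+δ under capped feedback. It lists efficient algorithms for arbitrary families as future work and asks whether deniability can increase the number of tests. Its experiments also show one algorithm losing accuracy when ℓ grows. Theorems 6–8 show that, for general families, the obstacles are not merely computational, that the number of tests can grow exponentially, and that a larger ℓ can defeat every algorithm.

GT on general set systems, without privacy, was formalized by Gonen et al. (2022). They identify S with O(log m + D log² D) adaptive tests when all sets have size D. De Bonis (2023) studies algorithms with few stages. Other privacy notions in GT include differential privacy (Gonen et al., 2025) and secrecy against an eavesdropper who sees part of the results (Cohen et al., 2016).

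Preventing query answers from determining an individual's value is the subject of query auditing (Kleinberg et al., 2000; Kenthapadi et al., 2005). Our balance condition resembles the eligibility condition for ℓ-diverse partitions of a table, which requires that no sensitive value be too frequent (Xiao & Tao, 2006). A data publisher, however, may choose any partition. A tester can produce only those partitions that arise from pooled tests.

Among our tools, Lemma 2 belongs to the delta-system tradition (Füredi, 1983), and its distinction between frequent and rare elements is familiar from work on sunflowers (Alweiss et al., 2021). The closest statement we know is by Alweiss (2020), who enlarges a typical tuple of sets to subfamilies with fixed pairwise intersections. We need only one such tuple of subfamilies, but with a loss whose base is linear in the number of families. We also use the colouring argument of Erdős & Kleitman (1968), derandomization by a potential (Erdős & Selfridge, 1973), and greedy covering (Lovász, 1975). Theorem 6 builds on the standard integrality-gap example for set cover.

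## 3 Formal Model

Let N be a **domain** of n elements. Let 𝒮 be a family of m nonempty **admissible** subsets of N, each of size at most D. (An admissible empty set can be separated by one binary test of N.)

A **test** Q ⊆ N applied to S ∈ 𝒮 returns 𝓕_ℓ(Q∩S) = min{|Q∩S|, ℓ}. Feedback is **binary** (ℓ = 1) except in Theorem 8. Algorithms are deterministic and adaptive. The observer knows 𝒮 and the algorithm, and sees all feedback.

Admissible sets with the same feedback vector form a **class**. The **list** U(A) of a class A is the union of its sets. We use two requirements.

**Deniability.** An algorithm is δ-deniable, for an integer δ ≥ 1, if for every class A, each x ∈ U(A) is missed by at least δ sets of A.

**Accuracy.** It has (worst-case) accuracy Δ if |U(A)| ≤ Δ|S| for every class A and every S ∈ A.

Let Δ_δ(𝒮) be the least accuracy of a δ-deniable algorithm with binary feedback. The **balance** of 𝒮 is

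$$\eta(\mathcal S)=\min_{x\in N}\frac{|\{S\in\mathcal S: x\notin S\}|}{m}.$$

We use three simple facts.

**(F1)** *In a deniable algorithm, for every x ∈ N, every class contains a set missing x.* This is immediate from the definition.

**(F2)** *A δ-deniable algorithm exists if and only if η(𝒮)m ≥ δ.* For necessity, apply deniability to a most frequent element. For sufficiency, perform no tests.

**(F3)** *Under binary feedback, if a set of class A lies in U(A′) and a set of class A′ lies in U(A), then A = A′.* Otherwise, consider the first test Q on which the classes differ, say negative for A. Then Q misses U(A) and meets every set of A′, a contradiction.

## 4 Scanning Algorithm

A natural strategy is to fix short lists U₁, U₂, … and test their complements until one is negative. Its difficulty is that U_i captures *every* remaining admissible set inside it, including sets that were meant to serve as alternative explanations later. The following structure allows us to protect those sets.

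A **splitting tree** of depth h is a perfect binary tree whose 2^h leaves carry nonempty collections of sets, called **hosts**. Write W_v for the union of all hosts below a node v. We require that, for any two siblings v and v′, no host below v is contained in W_{v′}.

**Algorithm.** SCANNING takes a splitting tree with admissible hosts. It places a copy of every admissible set, called a **guest**, at the root and moves the guests down. The weight of a guest S at a node v is

$$w_v(S)=2^{|S\cap W_v|},$$

and the **load** of v is the total weight of its guests.

Consider a node of load L with children v₀ and v₁. For b ∈ {0,1}, let B_b = W_{v_b} ∖ W_{v_{1−b}}, and let L_b be the sum of w_{v_b}(S) over the node's guests S that meet B_b. Choose b with the smaller L_b. Call v_b *late* and its sibling *early*. Then:

1. Send all guests meeting B_b to the late child.
2. While guests remain and the late child has load below L/2, send it one more guest.
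3. Send the remaining guests to the early child.

Number the leaves so that every early subtree precedes its late sibling. Let U_i be the union of the hosts and guests of leaf i. Test N∖U₁, N∖U₂, … and stop at the first negative result.

**Number of tests.** Every admissible set is a guest of some leaf, so at most 2^h tests are used.

**Theorem 1.** *Suppose that each leaf has at most g hosts, and that each element is missed by at least δ hosts of each leaf. Then* SCANNING *is δ-deniable, and all its lists have size at most*

$$D\big(g+2^D(m/2^h+2)\big).$$

*Proof. Step 1: loads are nearly halved.* Weights lie in [1, 2^D] and do not increase from a node to its child. Let S be a guest at a node v of load L. If S meets both B₀ and B₁, then each W_{v_b} omits an element of S∩W_v, so w_{v_b}(S) ≤ w_v(S)/2 for both b. Hence every guest contributes at most w_v(S) to L₀+L₁, and min{L₀, L₁} ≤ L/2.

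The late child therefore ends with load at most L/2 + 2^D. If the early child receives any guest, then the guests sent to the late child had total weight at least L/2 at v. So the early child has load at most L/2.

By induction, every node at depth i has load at most 2^D(m/2^i + 2). This also bounds its number of guests, and hence each U_i satisfies the stated size bound.

*Step 2: hosts are not captured early.* Let i < j, and let S be a host of leaf j. At the lowest common ancestor of these leaves, leaf j is below the late child v_b. By the splitting property, S contains some x ∈ B_b. No host or guest below the early child contains x. Hence S ⊄ U_i.

*Step 3: deniability and accuracy.* The i-th class consists of the admissible sets contained in U_i and in no earlier list. Its union lies in U_i. By Step 2 it contains all hosts of leaf i, so every element is missed by at least δ of its sets. □

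## 5 Hosting Algorithm

It remains to find a splitting tree with many leaves that satisfies the hypothesis of Theorem 1. The main idea is to select a few large subfamilies, called *tracks*, such that every element is absent from an entire track. We build a splitting tree for each track and superimpose the trees. For this to work, the tracks must not interfere with one another.

An element **varies** in a family if it belongs to some, but not all, of its sets. Nonempty families ℋ₁, …, ℋ_k are **separated** if an element that varies in one of them belongs to no set of any other.

**Pseudocode.** Let η = η(𝒮), τ = min{D, ln(eD)/η} and Λ = 8τ(2048eτ)^D. The *trace* of a set S on a set I is S∩I.

> **Algorithm** HOSTING(𝒮, δ)
>
> 1. If ηm < δΛ, perform no tests and stop.
> 2. Apply Lemma 2 to (𝒮, 𝒮), obtaining 𝒜₁ and 𝒜₂. Let I be the set of elements occurring in both families.
> 3. Call J ⊆ I *popular* if it is the trace of at least ηm/2^{D+1} admissible sets. Greedily choose popular traces until every element of I is missed by one of them. Let 𝒜₃, …, 𝒜_k be the families of admissible sets having these respective traces.
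> 4. Apply Lemma 2 to 𝒜₁, …, 𝒜_k, obtaining the tracks. Build a splitting tree for each track by Lemma 3.
> 5. Let h be the largest integer with δ2^h ≤ ηm/Λ. Cut each tree at depth h, keeping δ of the hosts below each new leaf.
> 6. Superimpose the k trees by uniting the hosts of corresponding leaves, and run SCANNING.

### 5.1 Analysis

**Lemma 2.** *Let 𝒜₁, …, 𝒜_k be nonempty families of sets of size at most D. There are separated subfamilies ℋ_i ⊆ 𝒜_i with*

$$|\mathcal H_i|\ \ge\ \frac{|\mathcal A_i|}{k(8k)^D}\qquad(1\le i\le k).$$

*Proof.* Start with ℋ_i = 𝒜_i and process the elements one at a time. Give a set with j unprocessed elements the weight (4k)^{−j}. Let Z_i be the current total weight of ℋ_i divided by its initial total weight. We track the potential Ψ = Σ_i 1/Z_i, which is initially k.

Let x be the next element, and let p_i be the fraction of the weight of ℋ_i carried by sets containing x.

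*Case 1: all p_i ≤ 1/(2k).* Choose one family as the owner of x, and delete the sets containing x from all other families. Then Z_i is multiplied by 1+(4k−1)p_i if ℋ_i is the owner, and by 1−p_i otherwise. For a uniformly random owner, the expected multiplier of 1/Z_i is

$$\frac{1/k}{1+(4k-1)p_i}+\frac{1-1/k}{1-p_i}\ \le\ \Big(\frac1k-\frac{(4k-1)p_i}{3k}\Big)+\Big(1-\frac1k+p_i\Big)\ \le\ 1.$$

Here we used 1/(1+y) ≤ 1−y/3 for 0 ≤ y ≤ 2, and 1−1/k ≤ 1−p_i. We can therefore choose an owner for which Ψ does not increase.

*Case 2: some p_i > 1/(2k).* Each family with p_i > 1/(2k) keeps only its sets containing x, which multiplies Z_i by 4kp_i > 2. Each other family keeps only its sets missing x, which multiplies Z_i by at least 1−1/(2k). Thus Ψ grows by a factor of at most (1−1/(2k))^{−1}.

No family ever becomes empty. In Case 2, the element x ends up in all sets of some family, so this case occurs at most kD times. Since (1−1/(2k))^k ≥ 1/2, we finish with Ψ ≤ k2^D. In particular, Z_i ≥ 1/(k2^D) for every i. The final weight of ℋ_i is |ℋ_i|, and its initial weight was at least |𝒜_i|(4k)^{−D}. This gives the size bound.

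An element processed in Case 1 occurs in at most one final family, and an element processed in Case 2 varies in none. Hence the families are separated. □

**Lemma 3.** *Every nonempty family ℋ of sets of size at most D has a splitting tree with at least |ℋ|/(4e)^D leaves, each carrying one host from ℋ.*

*Proof.* Colour the elements independently and uniformly with D colours. A given set receives distinct colours with probability at least D!/D^D ≥ e^{−D}. There are at most 2^D sets of colours. So, for some colouring and some s ≤ D colours, at least |ℋ|/(2e)^D sets consist of exactly one element of each of these colours.

We show by induction on s that any nonempty family 𝒦 of this form has a splitting tree with one host per leaf and at least |𝒦|/2^s leaves. For s = 0, take a single leaf.

For s ≥ 1, partition 𝒦 according to the element x of the first colour. In each part, remove x, apply the induction hypothesis, and put x back. This gives splitting trees with at least |𝒦|/2^{s−1} leaves in total.

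While two trees have the same depth, join them under a new root. The result is a splitting tree, because different trees use disjoint sets of first-colour elements and every host contains such an element. At the end, the numbers of leaves are distinct powers of two, so the largest tree holds more than half of all leaves. □

**Theorem 4.** *There is an absolute constant C with the following property. For every family 𝒮 with balance η and ηm ≥ δ,* HOSTING *is δ-deniable, uses at most m/δ binary tests, and has lists of size at most (δ/η)(Cτ)^D. In particular,*

$$\Delta_\delta(\mathcal S)\le(\delta/\eta)(C\tau)^D.$$

*Its tests can be computed deterministically in time polynomial in n and m.*

*Proof.* If the algorithm stops in line 1, it is δ-deniable by (F2), and its list has at most Dm < DδΛ/η elements. Suppose from now on that it continues, so that h ≥ 0.

*Step 1: there are few tracks.* The families 𝒜₁ and 𝒜₂ are separated, so every element of I belongs to all their sets. Hence |I| ≤ D, and at most ηm/2 admissible sets have unpopular traces. Every x ∈ I is therefore missed by at least ηm/2 sets with popular traces.

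By averaging, for every nonempty R ⊆ I, some popular trace misses at least η|R|/2 elements of R, and hence at least one. Line 3 repeatedly chooses such a trace, with R the set of elements not yet missed. It uses at most min{D, 1+2(ln D)/η} ≤ 2τ traces. Since τ ≥ 1, we have k ≤ 4τ.

*Step 2: every element is absent from some track.* An element outside I is absent from 𝒜₁ or from 𝒜₂. An element of I is absent from one of 𝒜₃, …, 𝒜_k. The tracks are subfamilies of these families.

*Step 3: the trees are large.* By Lemma 2 and the definition of popularity, every 𝒜_i has at least ηm/(2·16^D) sets. By Lemmas 2 and 3, each tree in line 4 has at least

$$\frac{\eta m}{2\cdot16^D\cdot k(8k)^D(4e)^D}=\frac{\eta m}{2k(512ek)^D}\ \ge\ \frac{\eta m}{\Lambda}\ \ge\ \delta2^h$$

leaves. Hosts at different leaves are distinct by the splitting property. Thus line 5 can be carried out. Cutting a tree and discarding hosts preserves the splitting property.

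*Step 4: the superposition is a splitting tree.* Let v and v′ be siblings, and let S be a host of track i below v. Some x ∈ S belongs to no host of track i below v′. This x varies in track i, so by separation it occurs in no other track. Hence x ∉ W_{v′} in the superimposed tree.

*Step 5: deniability and accuracy.* Each leaf has at most kδ hosts. By Step 2, every element is missed by at least δ of them. Also m/2^h < 2δΛ/η. Theorem 1 gives δ-deniability, at most 2^h ≤ m/δ tests, and lists of size at most

$$D\big(k\delta+2^D(2\delta\Lambda/\eta+2)\big)\ \le\ 5D2^D\Lambda\,\frac{\delta}{\eta}\ \le\ 40D^2(4096e\tau)^D\,\frac{\delta}{\eta}.$$

This bound also covers line 1, and it is at most (δ/η)(Cτ)^D for an absolute constant C. Admissible sets are nonempty, so it bounds the accuracy as well.

The colouring in Lemma 3 can be found by conditional expectations. All other choices are explicit greedy steps that take polynomial time. □

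## 6 Lower Bounds

The first bound holds for every family. Together with Theorem 4, it gives the characterization of bounded accuracy.

**Theorem 5.** *Every δ-deniable algorithm for a family of balance η has accuracy Δ ≥ (δ/η)^{1/D}/e.*

*Proof.* Let x be a most frequent element. In some class A, at most an η-fraction of the sets miss x. Since η < 1, we have x ∈ U(A), so deniability gives |A| ≥ δ/η. On the other hand, u = |U(A)| ≤ ΔD and Δ ≥ 1. Therefore

$$|A|\le\sum_{i\le D}\binom ui\le\Delta^D(1+1/\Delta)^u\le(e\Delta)^D.\qquad\square$$

**Remark.** Some families need accuracy linear in δ/η already for D = 2. Take a star with m−w edges and a disjoint matching with w edges, where δ ≤ w ≤ m/2. Then η = w/m, and at most w/δ classes contain star edges. One of them contains at least δ/(2η) star edges, so Δ ≥ δ/(4η).

**Theorem 6.** *Let 0 < η ≤ 1/4 and τ = min{D, ln(eD)/η}. For large D, there is a family 𝒮 of D-element sets, of balance at least η, such that*

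$$\Delta_1(\mathcal S)\ \ge\ \tau^{(1-o(1))D}/\eta,$$

*where o(1) tends to zero as D → ∞, uniformly in η. Yet 𝒮 can be partitioned into subfamilies that each have empty intersection and at most 1+(ln D)/η sets.*

The partition in the last sentence is what a trusted party could use, by announcing the part that contains S. The lower bound carries over to every δ, and these families are feasible for any fixed δ once D is large. So, for fixed δ, the worst value of Δ_δ over feasible families of balance at least η is τ^{(1+o(1))D}/η.

**Theorem 7.** *Fix integers 2 ≤ k < D. There are a constant c_D > 0 and arbitrarily large families of D-element sets, of balance at least 1/3, on which every deniable algorithm with accuracy Δ uses at least*

$$c_D\,\Delta^{-k}\,m^{(1-1/k)(1-k/D)}-1$$

*binary tests in the worst case. For k = ⌈√D⌉, the exponent of m is at least 1−3/√D.*

**Theorem 8.** *For every ℓ ≥ 2, there are arbitrarily large families with D ≤ 9 and balance at least 1/20 on which every deniable algorithm with feedback 𝓕_ℓ has a single class, whose list is N. Its accuracy is therefore at least n/9.*

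With binary feedback, Theorem 4 gives accuracy O(δ) on these same families whenever δ-deniability is feasible.

The proofs of Theorems 6–8 are in Appendix B.

## 7 Conclusions, Limitations and Future Work

For binary tests and defective sets of bounded size, short deniable lists exist exactly when no individual is defective in almost all admissible sets. No symmetry or exchange property of the family is needed. The cost can nevertheless be superexponential in D for accuracy and nearly linear in |𝒮| for the number of tests. The characterization fails for every cap ℓ ≥ 2. Appendix A lists what remains open.

## A Appendix: Limitations and Future Work

1. **Parameter range.** Theorem 6 is asymptotic in D and assumes η ≤ 1/4. We do not determine the optimal accuracy when η is close to 1. We also do not know whether the factors δ and τ^D must multiply when δ is very large.
2. **Individual families.** Our upper bound is sharp in the worst case. A particular family may allow much better accuracy, and approximating Δ_δ(𝒮) more closely is open.
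3. **Efficiency.** HOSTING reads 𝒮 explicitly, so it does not give an efficient algorithm for succinctly described families. We have not optimized the constant C.

## B Appendix: Proofs of the Lower Bounds from Section 6

### B.1 Proof of Theorem 6

The idea is to force every list to contain nearly all of a large set V. Pooled tests can then distinguish very few of the sets that differ only inside V.

*Step 1: parameters.* Let D be large. Since τ ≥ ln D, τ is large as well. Put

$$a=\Big\lfloor\frac{D}{\ln\tau}\Big\rfloor,\qquad q=\min\Big\{\Big\lfloor\frac1{2\eta}\Big\rfloor,\Big\lfloor\frac ae\Big\rfloor\Big\},\qquad j=\Big\lfloor\frac{\ln a}{\ln(eq)}\Big\rfloor,$$

and let r = qj and u = min{j, ⌈log₂ r⌉}. Then q ≥ 2, 1 ≤ u ≤ j ≤ r/2, and

$$r\le\binom rj\le(eq)^j\le a.$$

Moreover, r = Ω(τ/ln τ). If q = ⌊a/e⌋, this follows from r ≥ q and D ≥ τ. Otherwise 1/(4η) ≤ q ≤ τ and j = Ω(ln D/ln τ), which gives the same bound.

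*Step 2: the family.* Let X contain one element x_J for each j-element set J ⊆ [r], so that |X| ≤ a. Put X_i = {x_J : i ∉ J}. The sets X₁, …, X_r are distinct and have equal size.

Let V, disjoint from X, consist of c copies of each u-element subset of [r], where $c=\lfloor a/\binom{r-1}{u-1}\rfloor$. We have c ≥ 1, since $\binom{r-1}{u-1}\le\binom ru\le\binom rj\le a$. Let V_i consist of the copies of the subsets containing i. Then

$$a/2\le|V_i|\le a,\qquad |V|=(r/u)|V_i|.$$

Put b = D − |X_i| − |V_i|. This does not depend on i, and b ≥ D−2a = (1−o(1))D. The sets of **type i** are

$$X_i\cup V_i\cup P,\qquad P\subseteq V\setminus V_i,\quad |P|=b.$$

Since r/u = Ω(τ/ln²τ), we have |V∖V_i|/D = Ω(τ/ln³τ). The number of sets of each type is therefore

$$M=\binom{|V\setminus V_i|}{b}\ \ge\ \Big(\frac{|V\setminus V_i|}{D}\Big)^{b}\ \ge\ \tau^{(1-o(1))D}.$$

Let m = ⌊jM/η⌋, which is at least 2rM. Complete the family with m−rM **extra** sets. Each consists of X and D−|X| ≥ D/2 new elements that occur in no other set. The number of extra sets is at least m/2 ≥ M/(4η).

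The element x_J is missed by exactly jM ≥ ηm sets. Elements of V are missed by all extra sets, and the new elements are missed by all typed sets. Both of these collections have at least rM members. Hence the balance is at least η.

*Step 3: there are at most 8^a classes.* Consider a class A of a deniable algorithm. By (F1), for every J it contains a set missing x_J, that is, a set whose type lies in J. So at most j−1 types are absent from A.

The list U(A) contains V_i for every type i present in A. An element of V outside all these V_i is a copy of a u-element set of absent types. If u = j, there are no such elements. Otherwise u = ⌈log₂ r⌉, and their number is at most

$$(j/r)^u|V|\le2^{-u}|V|\le|V|/r\le a.$$

Thus U(A)∩(X∪V) is determined by the types present, a subset of at most a further elements of V, and a subset of X. It has at most 2^r·2^a·2^{|X|} ≤ 8^a possible values.

Every class contains a typed set, and typed sets lie in X∪V. If two classes give the same value, each therefore contains a set lying in the other's list. By (F3), they are equal.

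*Step 4: accuracy.* Some class contains at least M/(4η·8^a) extra sets. Each contributes at least D/2 elements of its own to the list. Therefore

$$\Delta\ \ge\ \frac{M}{8^{a+1}\eta}\ \ge\ \frac{\tau^{(1-o(1))D}}{\eta}.$$

*Step 5: the partition.* Form M parts, each with one set of every type, and distribute the extra sets as evenly as possible. Every part receives an extra set. The typed sets of a part have no common element in X, and they meet an extra set only in X. So the part has empty intersection. Its size is at most m/M + 1 ≤ j/η + 1 ≤ (ln D)/η + 1. □

### B.2 Proof of Theorem 7

*Step 1: the family.* Take disjoint sets X and V with |X| = D−k and |V| = ν, where ν is large. Put

$$M=\binom{\nu}{k},\qquad s=\lfloor\nu^{1-k/D}\rfloor,\qquad u=2Ds.$$

Let 𝒢 consist of all M sets X∪P with P ⊆ V and |P| = k. Let ℋ be a uniformly random family of M distinct D-element subsets of V.

A fixed s-element subset of V contains a random D-element subset with probability p ≤ (s/ν)^D ≤ 1/M. It therefore contains at least u members of ℋ with probability at most

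$$\binom Mu p^u\le\frac1{u!}\le(e/u)^u\le s^{-2Ds}.$$

There are at most ν^s such subsets, and s^{2D} > ν for large ν. We may thus fix ℋ so that every set of at most s elements of V contains fewer than u members of ℋ.

Let 𝒮 = 𝒢∪ℋ, so that m = 2M. Elements of X are missed by M sets, and elements of V by at least (1−k/ν)M sets. The balance is at least 1/3.

*Step 2: small nodes are reached by few sets.* View a deniable algorithm with accuracy Δ as a decision tree of depth t. Delete all tests whose result is determined by earlier results, so that every node is reached by some admissible set.

By (F1), applied to an element of X, every class contains a member of ℋ. By accuracy, every class contains at most R = (ΔD)^k members of 𝒢.

An element is *live* at a node if it belongs to no negative test on the path to that node. Call the node *large* if all of X and more than s elements of V are live, and *small* otherwise.

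At most Ru members of 𝒢 reach any small node. Indeed, if some element of X is not live, none do. Otherwise fewer than u members of ℋ reach the node, so fewer than u classes lie below it.

*Step 3: a long path.* Start at the root, which is large. Move to the negative child if it is large, and to the positive child otherwise. A positive result leaves the live elements unchanged, so the path ends at a large leaf.

At least $\binom{s+1}{k}$ members of 𝒢 consist of elements live at this leaf. Each agrees with all negative results on the path. It therefore either reaches the leaf or leaves the path by entering a small negative child. Hence

$$\binom{s+1}{k}\le R+tRu\le(t+1)Ru.$$

It follows that t+1 = Ω_D(s^{k−1}/Δ^k). Finally, m = Θ_D(ν^k) gives s^{k−1} = Θ_D(m^{(1−1/k)(1−k/D)}). □

### B.3 Proof of Theorem 8

*Step 1: the family.* Put c = 3 if ℓ ∈ {2,3}, and c = 1 if ℓ ≥ 4. In both cases,

$$\ell-1\notin\{0,c,2c\}.\tag{1}$$

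Take disjoint sets X = {x₀, …, x_{2c}}, V, V′ and W, with |V| = |V′| = q ≥ 2 and |W| = q². Let N be their union. The family 𝒮 consists of the following subfamilies:

- 𝒯₀: the sets (X∖{x₀})∪{w} with w ∈ W;
- 𝒯_i for 1 ≤ i ≤ c: the sets (X∖{x_i})∪P with P a pair in V;
- 𝒯_i for c < i ≤ 2c: the sets (X∖{x_i})∪P with P a pair in V′;
- 𝒢: the sets X∪{v,v′} with v ∈ V and v′ ∈ V′.

All sets have size at most 2c+3 ≤ 9, and m ≤ 5q². Every element is absent from one of these subfamilies, and each subfamily has at least q²/4 sets. So the balance is at least 1/20.

*Step 2: the first informative test.* Suppose that a deniable algorithm has more than one class. Let Q be its first test whose feedback is not constant on 𝒮, and let Y be the set of its feedback values. The sets missing x_i are exactly those in 𝒯_i. By (F1), every 𝒯_i therefore attains every value in Y.

Put a = |Q∩(X∖{x₀})|. On 𝒯₀, the count |Q∩S| is a or a+1. Since |Y| ≥ 2, we get Y = {a, a+1} and a+1 ≤ ℓ.

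*Step 3: the cap must equal a+1.* The feedback is nonconstant on 𝒯₁ and on 𝒯_{c+1}. So Q contains some but not all of V, and some but not all of V′. Some set in 𝒢 then has count |Q∩X|+2 ≥ a+2. Its feedback lies in Y, which forces ℓ = a+1.

*Step 4: contradiction.* The value a is below the cap, so the minimum count on every 𝒯_i is exactly a. For 1 ≤ i ≤ c, this minimum equals

$$|Q\cap X|-\mathbf 1[x_i\in Q]+\min_{P\subseteq V,\ |P|=2}|Q\cap P|.$$

Hence Q contains all or none of x₁, …, x_c. In the same way, it contains all or none of x_{c+1}, …, x_{2c}. Thus ℓ−1 = a ∈ {0, c, 2c}, contradicting (1).

The algorithm therefore has a single class. Its list is N, since every element occurs in some admissible set. □
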